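# The Price of Disrupted Identities in Fusion Estimation: A Sharp Square-Root Law for Comparable Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system in which $N$ sensors transmit local Kalman estimates of an $n$-dimensional state, the packets are shuffled at every step, and the fusion center has a sensor of its own. The $N+1$ sensors are assumed to be comparable: they measure the same output, with noise covariances that agree within a factor $\kappa$. For fixed $N\ge2$ and $\kappa>1$, we prove that losing the identities multiplies the normalized mean square error of the centralized Kalman filter by $1+\Theta(n^{-1/2})$ in the worst case. The upper bound is uniform over time and over linear Gaussian plants, which may be unstable or time-varying. It is attained for arbitrary shuffles by an algorithm whose cost is polynomial in $n$, $N$ and the time $k$. For independent shuffles with a known distribution, we also prove that $O((k/\varepsilon)^{2+\tau})$ hypotheses approximate the exact Bayesian filter within expected total variation $\varepsilon$, for any $\tau>0$. The implied constant depends on neither the plant nor its dimension. Both guarantees can fail if comparability is dropped or if raw measurements are transmitted.

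## 1 Introduction

Multi-sensor systems often have two layers. Each sensor runs a Kalman filter, and a fusion center combines the local estimates [2]. A center that knows the source of every packet can invert the local filters and reproduce the centralized Kalman filter [3]. Corrupted headers, address conflicts and deliberate anonymization take this knowledge away. The exact posterior at time $k$ is then a mixture over as many as $(N!)^k$ arrangement histories.

Xu and Li [1] formulated this problem and proposed Bayesian and greedy rules that examine the $N!$ arrangements of the current packets. They proved that the errors are bounded, but their bound is no smaller than the error of the center's own sensor. This leaves open how much accuracy must be lost together with the identities, and whether the optimal filter can be approached at reasonable cost.

Classical data association methods merge or prune hypotheses [4], [5], without a general guarantee relative to the optimal filter. The loss caused by missing labels has been studied in distributed detection [6] and through Fisher information in multi-object models [7]. Conditions for recovering a matching between Gaussian point sets are given in [8], [9]. Mixture Kalman filters sample the hypotheses [10], [11], and their general error bounds have constants that usually grow exponentially with time [11]. Time-uniform bounds use stability or ergodicity [12], [13], and the dimension-free bounds of [14] use spatial decay of correlations. We assume none of these properties.

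Our starting point is that a local estimate carries the memory of its sensor. If old measurements still influence the centralized estimate in many directions, then their noise also marks the packets, and consecutive packets can be linked. If they do not, they can be discarded. For comparable sensors this alternative can be quantified without reference to the plant, which leads to three contributions.

1. We construct a polynomial-time fusion rule with normalized error $n+O(\sqrt n)$ for fixed $N$ and $\kappa$, whereas the centralized filter has error $n$ (Theorem 4.1). The rule needs no distribution of the arrangements, and it does not require the identities to be recoverable.
2. We prove that no estimator can improve the order $\sqrt n$ in the worst case (Theorem 4.2).
3. For independent arrangements with a known distribution, we approximate the exact filter recursively with a number of hypotheses that is nearly quadratic in $k$ and independent of $n$ (Theorem 5.1).

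Section 2 states the model, and Section 3 proves the linking bound. Sections 4 and 5 treat fusion without and with prior information. Section 6 examines the assumptions, and Section 7 concludes.

*Notations:* Inequalities between symmetric matrices refer to the semidefinite order. We write $\|x\|_X^2=x^{\mathrm T}Xx$, $\|X\|$ for the spectral norm, and $X^\dagger$ for the pseudoinverse. The Gaussian density is $\mathcal N_x(\mu,\Sigma)$, and $\mathrm{TV}$ is half the $L^1$ distance. Packets are exact real vectors. Costs count real operations, with Gaussian sampling and standard matrix factorizations available.

## 2 Problem Formulation

### 2.1 System Model

For $t\ge1$, consider

$$x_{t+1}=A_tx_t+w_t,\qquad y_{t,i}=C_tx_t+v_{t,i},\quad i=0,\dots,N, \tag{1}$$

where $x_t\in\mathbb R^n$, $N\ge2$, and sensor $0$ belongs to the fusion center. The vectors $x_1,w_t,v_{t,i}$ are independent, centered and Gaussian, and $v_{t,i}$ has covariance $R_{t,i}>0$. All parameters are known. We take $C_t$ of full row rank and $\mathrm{Cov}(x_t)>0$. Neither stability nor observability is required.

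**Assumption 2.1 (comparable sensors).** There is $\kappa\ge1$ such that $R_{t,i}\le\kappa R_{t,j}$ for all $t$ and all $0\le i,j\le N$.

Put $J_{t,i}=C_t^{\mathrm T}R_{t,i}^{-1}C_t$ and $\lambda=1+N\kappa$. Then

$$\frac N\kappa J_{t,i}\le\sum_{j\ne i}J_{t,j}\le N\kappa J_{t,i},\qquad \sum_jJ_{t,j}\le\lambda J_{t,i}. \tag{2}$$

Sensors with different output matrices are covered when their information matrices agree within a factor $\kappa$. These matrices then have a common range, and passing to sufficient statistics gives (1).

Each sensor computes $z_{t,i}=\mathbb E[x_t\mid y_{1:t,i}]$ by the Kalman recursion

$$z_{t,i}=p_{t,i}+K_{t,i}(y_{t,i}-C_tp_{t,i}),\qquad p_{t,i}=A_{t-1}z_{t-1,i}, \tag{3}$$

with $z_{0,i}=p_{1,i}=0$. Here $K_{t,i}=P^-_{t,i}C_t^{\mathrm T}(C_tP^-_{t,i}C_t^{\mathrm T}+R_{t,i})^{-1}$, and $P^-_{t,i}>0$ is the prediction error covariance. Since $K_{t,i}$ is injective, two consecutive packets of one sensor determine its measurement.

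### 2.2 Data Packets with Disrupted Identities

At time $t$ the center receives the *frame*

$$D_t=(y_{t,0},\,z_{t,\pi_t(1)},\dots,z_{t,\pi_t(N)}),$$

where $\pi_t$ is an unknown permutation. Our benchmark is the centralized estimate $\hat x_k^c$, based on all labeled measurements, with error covariance $P_k^c>0$. Any estimate $\bar x_k$ formed from the measurements and independent randomness satisfies

$$\mathbb E\|x_k-\bar x_k\|_W^2=\mathrm{Tr}\{WP^c_k\}+\mathbb E\|\hat x^c_k-\bar x_k\|_W^2 \tag{4}$$

for every weight $W>0$. Define the effective dimension

$$d=\frac{\mathrm{Tr}\{WP_k^c\}}{\|W^{1/2}P_k^cW^{1/2}\|}\in[1,n].$$

The weight $W=I$ gives the usual mean square error. The weight $W=(P_k^c)^{-1}$ gives the *normalized* error, for which $d=n$.

### 2.3 Problems of Interest

1. How small can the last term of (4) be made without identities, uniformly over plants and over time?
2. Can this accuracy be reached without enumerating the arrangements or knowing their distribution?
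3. If that distribution is known, how many hypotheses are needed to approximate the exact posterior?

## 3 Linking Data Packets Through Their Memory

Throughout this section, Assumption 2.1 holds and the terminal time $k$ is fixed. We write $P=P_k^c$.

### 3.1 The Influence of Old Measurements

Write $x_t=L_t\omega$, where $\omega$ is a standard Gaussian vector whose blocks generate $x_1,w_1,\dots,w_{k-1}$. An observation $\mathbf y=B\omega+\mathbf v$ with independent standard noise has *information vector* $Y=B^{\mathrm T}\mathbf y$ and *information matrix* $X=B^{\mathrm T}B$. Given this observation, $\omega$ has mean $(I+X)^{-1}Y$ and covariance $(I+X)^{-1}$. Both $Y$ and $X$ add over observations with independent noises.

Let $G_t^i=L_t^{\mathrm T}J_{t,i}L_t$. An omitted index is summed, over $0\le i\le N$ or $1\le t\le k$, and the subscript $<t$ denotes a sum over earlier times. With $S=(I+G)^{-1}$ we have $P=L_kSL_k^{\mathrm T}$. Define

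$$a=SL_k^{\mathrm T}P^{-1/2},\qquad \Delta_t=a^{\mathrm T}G_ta,\qquad H_t=\sum_{u\le t}\Delta_u .$$

The matrix $\Delta_t$ is the covariance contributed to $P^{-1/2}\hat x_k^c$ by the measurement noises at time $t$. Since $a^{\mathrm T}(I+G)a=I$, we have $H_k\le I$.

Given $m>0$, the *cut time* $s$ is the first $t\le k$ with $\mathrm{Tr}\,H_t\ge m$. If there is no such time, set $s=k$. The cut time is deterministic, and $\mathrm{Tr}\,H_{s-1}<m$.

**Lemma 3.1.** Let $\hat x'$ be the conditional mean of $x_k$ given $y_{1:k,0}$ and $y_{s:k,i}$, $1\le i\le N$. Its error covariance $P'$ satisfies

$$P'\le\lambda P,\qquad \mathrm{Tr}\{P^{-1}(P'-P)\}\le\lambda m .$$

**Proof.** The omitted information is $F=\sum_{i\ge1}G^i_{<s}$. By (2), $G\le\lambda G^0\le\lambda(G-F)$. Hence $X=S^{1/2}FS^{1/2}\le(1-1/\lambda)I$, so that $(I-X)^{-1}\le\lambda I$ and $(I-X)^{-1}\le I+\lambda X$. Substitute these bounds into $P'=L_kS^{1/2}(I-X)^{-1}S^{1/2}L_k^{\mathrm T}$. The first gives $P'\le\lambda P$, and the second gives

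$$P^{-1/2}(P'-P)P^{-1/2}\le\lambda a^{\mathrm T}Fa\le\lambda H_{s-1}.\qquad\blacksquare$$

The next lemma shows that the memory of the centralized filter is visible in the disagreement between any two sensors.

**Lemma 3.2.** For $2\le t\le k$ and $i\ne l$, the centered Gaussian vector

$$\zeta=a^{\mathrm T}L_t^{\mathrm T}(P^-_{t,i})^{-1}(p_{t,i}-p_{t,l})$$

satisfies $\mathrm{Cov}(\zeta)\ge H_{t-1}/(2N\kappa^2)$.

**Proof.** Fix $f\in\mathbb R^n$. Let $\mathcal U$ be the space of vectors that vanish on the blocks generating $w_t,\dots,w_{k-1}$, and let

$$\mathcal A=\{b\in\mathcal U: L_tb=L_taf\}.$$

Let $\alpha$ be the orthogonal projection of $af$ onto $\mathcal U$. Then $L_u\alpha=L_uaf$ for $u\le t$, so $\alpha\in\mathcal A$. If $b\in\mathcal U$ and $L_tb=0$, then $L_ub=0$ for all $u\ge t$, and therefore

$$b^{\mathrm T}(I+G_{<t})\alpha=b^{\mathrm T}(I+G)af=b^{\mathrm T}L_k^{\mathrm T}P^{-1/2}f=0 .$$

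Thus $\alpha$ minimizes $\|\cdot\|^2_{I+G_{<t}}$ over $\mathcal A$. Because $P^-_{t,i}=L_t(I+G^i_{<t})^{-1}L_t^{\mathrm T}$, the vector

$$\alpha_i=(I+G^i_{<t})^{-1}L_t^{\mathrm T}(P^-_{t,i})^{-1}L_taf$$

belongs to $\mathcal A$ and minimizes $\|\cdot\|^2_{I+G^i_{<t}}$ there.

Compare each minimizer with the other and add the two inequalities. This gives $\|\alpha\|_F^2\le\|\alpha_i\|_F^2$ for the matrix $F=G_{<t}-G^i_{<t}$. By (2),

$$f^{\mathrm T}H_{t-1}f=\|\alpha\|^2_{G_{<t}}\le\Big(1+\frac\kappa N\Big)\|\alpha_i\|_F^2\le2N\kappa^2\|\alpha_i\|^2_{G^i_{<t}} .$$

Finally, the term of $f^{\mathrm T}\zeta$ containing $p_{t,i}$ equals $\alpha_i^{\mathrm T}Y$, where $Y$ is the information vector of $y_{1:t-1,i}$. Its measurement noise part has variance $\|\alpha_i\|^2_{G^i_{<t}}$ and is independent of $(\omega,p_{t,l})$. The variance of $f^{\mathrm T}\zeta$ is at least this large. $\blacksquare$

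### 3.2 A Linking Rule

The center draws independent vectors $\xi_t\sim\mathcal N(0,R_{t,0})$ and forms $y_t^\pm=y_{t,0}\pm\xi_t$. These two copies have independent noises, each of covariance $2R_{t,0}$. This cloning device comes from the aggregation of estimators [15]. Only $y^+$ is used for linking.

For $z,p\in\mathbb R^n$, solve $z=p+K_{t,i}(y-C_tp)$ for $y$ and set

$$c_{t,i}(z,p)=\|y-y_t^+\|^2_{\Sigma^{-1}},\qquad\Sigma=R_{t,i}+2R_{t,0}.$$

If there is no solution, set $c_{t,i}(z,p)=\infty$. Given a packet $z$ of frame $t$ attributed to sensor $i$, the *linking rule* selects the packet $z'$ of frame $t-1$ that minimizes $c_{t,i}(z,A_{t-1}z')$. Ties are broken lexicographically by value. Every correctly attributed packet receives its true predecessor on the event

$$\mathcal E_t=\{c_{t,i}(z_{t,i},p_{t,i})<c_{t,i}(z_{t,i},p_{t,l})\ \text{ for all distinct } i,l\ge1\}.$$

**Lemma 3.3.** Let $\beta=1/(48\kappa^4)$ and $m\ge1/\beta$. For each integer $r\ge1$ there is a deterministic set $\mathcal T_r$ of at most $r-1$ times such that

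$$\sum_{s<t\le k,\ t\notin\mathcal T_r}\Pr(\mathcal E_t^c)\le N^2(r+1)^{1-\beta m}. \tag{5}$$

The right side does not depend on the number $k-s$ of links.

**Proof.** We may assume $s<k$, so that $\mathrm{Tr}\,H_s\ge m$. Fix $t>s$ and $i\ne l$, and condition on the measurements before time $t$.

If $p_{t,i}-p_{t,l}$ lies outside the range of $K_{t,i}$, the wrong predecessor has infinite cost. Otherwise $p_{t,i}-p_{t,l}=P^-_{t,i}C_t^{\mathrm T}g$ for some $g$. Substitution into (3) shows that the wrong predecessor implies the measurement $y_{t,i}+R_{t,i}g$.

The true residual $y_{t,i}-y_t^+$ has law $\mathcal N(0,\Sigma)$, independently of the past, and $\Sigma\le3\kappa R_{t,i}$. The conditional probability that the comparison for $(i,l)$ fails is therefore at most

$$\exp\Big(-\frac18\|R_{t,i}g\|^2_{\Sigma^{-1}}\Big)\le\exp\Big(-\frac{\|g\|^2_{R_{t,i}}}{24\kappa}\Big).$$

Let $\Delta=\Delta_t+\epsilon I$ with $\epsilon>0$. The vector in Lemma 3.2 is $\zeta=a^{\mathrm T}L_t^{\mathrm T}C_t^{\mathrm T}g$, and (2) gives $a^{\mathrm T}G_t^ia\le(\kappa/N)\Delta$. Hence $\|\zeta\|^2_{\Delta^{-1}}\le(\kappa/N)\|g\|^2_{R_{t,i}}$. By Lemma 3.2 and $H_{t-1}\ge H_s$, the unconditional failure probability is at most

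$$\mathbb E\exp\Big(-\frac{N\|\zeta\|^2_{\Delta^{-1}}}{24\kappa^2}\Big)\le\det(I+2\beta\Delta^{-1}H_s)^{-1/2}\le\det(I+\Delta^{-1}H_s)^{-\beta}. \tag{6}$$

The last step uses $1+bu\ge(1+u)^b$ for $u\ge0$ and $0\le b\le1$.

Choose an orthonormal basis in which $H_s=\mathrm{diag}(\mu_j)$, where $0\le\mu_j\le1$. For every index set $\mathcal I$, the Schur complement formula and Hadamard's inequality give

$$\det\big((\Delta^{-1})_{\mathcal I\mathcal I}\big)\ge1/\det\Delta_{\mathcal I\mathcal I}\ge\prod_{j\in\mathcal I}\Delta_{jj}^{-1}.$$

Expanding in principal minors, we obtain $\det(I+\Delta^{-1}H_s)\ge\prod_j(1+\mu_j/\Delta_{jj})$. Put $\theta_t=\mathrm{Tr}\{H_s\Delta_t\}/\mathrm{Tr}\,H_s$. Since $u\mapsto\log(1+1/u)$ is convex,

$$\log\det(I+\Delta^{-1}H_s)\ge\sum_j\mu_j\log\Big(1+\frac1{\Delta_{jj}}\Big)\ge m\log\Big(1+\frac1{\theta_t+\epsilon}\Big).$$

Insert this into (6), let $\epsilon\to0$, and sum over $(i,l)$:

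$$\Pr(\mathcal E_t^c)\le N^2\Big(\frac{\theta_t}{1+\theta_t}\Big)^{\beta m}.$$

As $\sum_t\Delta_t\le I$, we have $\sum_t\theta_t\le1$. Thus $\mathcal T_r=\{t>s:\theta_t>1/r\}$ has at most $r-1$ elements. For $t\notin\mathcal T_r$, the last bound is at most $N^2\theta_t(r+1)^{1-\beta m}$. Summing over $t$ proves (5). $\blacksquare$

## 4 Fusion Estimation without Prior Information

### 4.1 A Regression Approach

Linking groups packets into tracks, but it does not reveal who owns them. We therefore place all candidate attributions in a linear space of dimension at most $2N^2$ and fit the unused copy $y^-$ by least squares, as in linear aggregation [15], [16]. The fit is accurate in directions with a sufficient signal-to-noise ratio. The remaining directions carry little information and are dropped.

Scale $W$ so that $\|W^{1/2}PW^{1/2}\|=1$. Then $W\le P^{-1}$ and $\mathrm{Tr}\{WP\}=d$. Set

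$$\rho=\lambda d,\qquad m=\beta^{-1}\log_2(8N^2\rho^2),\qquad\eta=\min\{1,N\lambda/\sqrt d\},$$

and let $s$ be the corresponding cut time.

Let $\mathbf y_i=B_i\omega+\mathbf v_i$ be the whitened record of sensor $i$, so that $B_i^{\mathrm T}B_i=G^i$. Its *track* $Z_i=(z_{s-1,i},\dots,z_{k,i})$ equals $O_i\mathbf y_i$ for a known matrix $O_i$. Observing $Z_i$ is equivalent to observing the orthogonal projection $O_i^\dagger O_i\mathbf y_i$. The track therefore has information vector $T_iZ_i$ and information matrix $\tilde G^i$, where

$$T_i=B_i^{\mathrm T}O_i^\dagger,\qquad \tilde G^i=B_i^{\mathrm T}O_i^\dagger O_iB_i,\qquad G^i-G^i_{<s}\le\tilde G^i\le G^i. \tag{7}$$

The lower bound holds because $Z_i$ determines $y_{s:k,i}$.

The whitened private copies are $\mathbf y^\pm=B\omega+\mathbf v^\pm$, with $B=B_0/\sqrt2$. Put

$$Y^\pm=B^{\mathrm T}\mathbf y^\pm,\qquad\Gamma=\tfrac12G^0+\sum_{i=1}^N\tilde G^i .$$

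Let $\Pi$ be the spectral projector of $\Gamma$ onto the eigenvalues at least $\eta$, and let $\tilde S=(I+\frac12G^0+\Pi\Gamma)^{-1}$.

**Algorithm 1 (fusion by linking and regression).**

1. For each $i\ge1$ and each packet of frame $k$, attribute the packet to sensor $i$ and apply the linking rule backward to obtain a string $(z_s,\dots,z_k)$.
2. Let $\mathcal V$ be spanned by the $N^2$ resulting vectors $T_i(0,z_s,\dots,z_k)$ and by the vectors $T_i(z,0,\dots,0)$, where $1\le i\le N$ and $z$ is a packet of frame $s-1$. If $s=1$, take $z=0$.
3. Let $\hat\omega$ be the least-norm minimizer of $\|\mathbf y^--Bb\|$ over $b\in(I+\Gamma)^{-1}(Y^++\mathcal V)$.
4. Compute $\tilde x=L_k\tilde S\,[Y^-+\Pi(I+\Gamma)\hat\omega]$.
5. Return $\bar x_k=\psi(\tilde x)$, where $\psi$ is the projection, in the norm $\|\cdot\|_W$, onto the ball $\|x-z_{k,0}\|_W\le\rho$.

**Theorem 4.1.** For the system (1)–(3) under Assumption 2.1, every $k$, every $W>0$ and arbitrary arrangements, Algorithm 1 has cost polynomial in $n,N,k$ and satisfies

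$$\frac{\mathbb E\|x_k-\bar x_k\|_W^2}{\mathrm{Tr}\{WP_k^c\}}\le1+c\left(\frac{\kappa N^2}{\sqrt d}+\frac{\kappa^2N^4+\kappa^5N\log(\kappa Nd)}{d}\right), \tag{8}$$

where $c$ is an absolute constant. In particular, its normalized error is at most $n+c(N,\kappa)\sqrt n$.

**Proof.** The algorithm makes at most $N^3k$ cost evaluations and performs linear algebra on matrices of polynomial size. It uses only the unordered packets of each frame. Its output is therefore the same for all arrangements, even those chosen with knowledge of the data. We bound the last term of (4) in four steps.

*Linking.* Let $\mathcal E=\bigcap_{s<t\le k}\mathcal E_t$. Lemma 3.3 with $r=1$ gives

$$\Pr(\mathcal E^c)\le N^22^{1-\beta m}=1/(4\rho^2). \tag{9}$$

On $\mathcal E$, the string started from $(i,z_{k,i})$ is correct for every $i$. Hence $\sum_iT_iZ_i\in\mathcal V$.

*Regression.* Let $\mathcal B=\sigma(Z_1,\dots,Z_N,\mathbf y^+)$ and

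$$\omega^*=\mathbb E[\omega\mid\mathcal B]=(I+\Gamma)^{-1}\Big(Y^++\sum_iT_iZ_i\Big).$$

The Gaussian residual $\mathbf y^--B\omega^*$ is independent of $\mathcal B$. Its covariance is $I+B(I+\Gamma)^{-1}B^{\mathrm T}\le2I$.

On $\mathcal E$, the vector $\omega^*$ is feasible in Step 3. Thus $B(\hat\omega-\omega^*)$ is the orthogonal projection of the residual onto $B(I+\Gamma)^{-1}\mathcal V$. This subspace is $\mathcal B$-measurable and has dimension at most $2N^2$. By (2) and (7), $\Gamma\le2\lambda B^{\mathrm T}B$. Consequently,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat\omega-\omega^*\|_\Gamma^2\big]\le8\lambda N^2. \tag{10}$$

*Truncation.* Let $x^\circ$ be the result of Step 4 with $\omega^*$ in place of $\hat\omega$. The vector $\Pi(I+\Gamma)\omega^*$ equals $\Pi\Gamma\omega$ plus a noise of covariance $\Pi\Gamma$ that is independent of $(\omega,\mathbf v^-)$. It is thus an information vector with matrix $\Pi\Gamma$. Hence $x^\circ$ is a conditional mean of $x_k$, with error covariance $P^\circ=L_k\tilde SL_k^{\mathrm T}$.

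By (7) and $\Gamma\le\Pi\Gamma+\eta I$,

$$I+G-\sum_{i\ge1}G^i_{<s}\le I+\tfrac12G^0+\Gamma\le(1+\eta)\tilde S^{-1}.$$

Lemma 3.1 now gives $P^\circ\le(1+\eta)P'\le2\lambda P$ and, together with (4),

$$\mathbb E\|x^\circ-\hat x_k^c\|_W^2=\mathrm{Tr}\{W(P^\circ-P)\}\le\eta d+2\lambda m. \tag{11}$$

Let $u=\Pi(I+\Gamma)(\hat\omega-\omega^*)$. We have $\tilde S\le(I+\Pi\Gamma)^{-1}$, and $I+\Gamma\le(2/\eta)\Gamma$ on the range of $\Pi$. Therefore

$$\|\tilde x-x^\circ\|_W^2\le\|W^{1/2}P^\circ W^{1/2}\|\,\|u\|_{\tilde S}^2\le\frac{4\lambda}\eta\|\hat\omega-\omega^*\|^2_\Gamma .$$

By (10),

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\tilde x-x^\circ\|_W^2\big]\le32\lambda^2N^2/\eta. \tag{12}$$

*Projection.* Since $G\le\lambda G^0$, the centered Gaussian vector $e=\hat x_k^c-z_{k,0}$ has covariance at most $\lambda P$. Thus $\mathbb E\|e\|_W^4\le3\rho^2$. Moreover,

$$\|\psi(\hat x_k^c)-\hat x_k^c\|_W=(\|e\|_W-\rho)_+\le\|e\|_W^2/(4\rho),$$

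so this quantity has mean square at most $3/16$. The map $\psi$ is nonexpansive and its range has diameter $2\rho$. Hence

$$\|\bar x_k-\hat x_k^c\|_W\le\mathbf 1_{\mathcal E}\|\tilde x-x^\circ\|_W+\|x^\circ-\hat x^c_k\|_W+2\rho\mathbf 1_{\mathcal E^c}+\|\psi(\hat x_k^c)-\hat x_k^c\|_W .$$

Combining (9), (11) and (12) yields

$$\mathbb E\|\bar x_k-\hat x_k^c\|^2_W\le4\big(32\lambda^2N^2/\eta+\eta d+2\lambda m+2\big).$$

Our choice of $\eta$ gives $\eta d\le N\lambda\sqrt d$ and $\lambda^2N^2/\eta\le N\lambda\sqrt d+\lambda^2N^2$. Substitute $m$, use $\lambda\le2N\kappa$, and divide by $d$ to obtain (8). $\blacksquare$

### 4.2 A Matching Lower Bound

The square root in (8) comes from balancing $\eta d$ against $1/\eta$. We now show that it is unavoidable. In a weakly observed direction, the identities can affect the error at first order in the signal strength while affecting the divergence between arrangements only at second order.

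**Theorem 4.2.** For every $N\ge2$ and $\kappa>1$ there is $c'>0$ with the following property. For each $n\ge2$, there is a time-invariant system with $C=I$, satisfying Assumption 2.1, for which independent uniform arrangements force every estimator to satisfy

$$\mathbb E\|x_k-\bar x_k\|^2_{(P_k^c)^{-1}}\ge n+c'\sqrt n\qquad\text{for all }k.$$

**Proof.** Let $A=0$, and divide the state into $n_0=\lfloor n/2\rfloor$ independent blocks of dimension two. If $n$ is odd, add an independent coordinate that all sensors measure with equal noise variance. It plays no role below.

Put $\varrho=(\kappa-1)/(\kappa+1)$, $\varrho_1=\varrho$, $\varrho_2=-\varrho$, and $\varrho_i=0$ for the other sensors. In each block, let the state covariance at every time and the information matrices be

$$Q=\begin{bmatrix}\epsilon^{-2}&0\\0&\epsilon\end{bmatrix},\qquad J_i=R_i^{-1}=\begin{bmatrix}1&\varrho_i\\\varrho_i&1\end{bmatrix}.$$

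Assumption 2.1 holds because $(1+\varrho)/(1-\varrho)=\kappa$. Earlier frames are irrelevant, so we omit the time index. Reveal all identities except those of sensors $1$ and $2$, which can only help the estimator. Two equally likely arrangements remain. Exchanging them changes the sign of $\varrho$ in the law of the data.

*The arrangements are hard to distinguish.* Use primes for the two coordinates of a block, and let $u_i=J_iv_i$. Then $z_i-x=(Q^{-1}+J_i)^{-1}(u_i-Q^{-1}x)$, where

$$(Q^{-1}+J_i)^{-1}=\frac1{1+O(\epsilon)}\begin{bmatrix}1+\epsilon&-\epsilon\varrho_i\\-\epsilon\varrho_i&\epsilon(1+\epsilon^2)\end{bmatrix}.$$

For $i=1,2$ this gives

$$z_i'-x'=u_i'+O(1)x''+O(\epsilon),\qquad z_i''/\epsilon=u_i''-\varrho_iu_i'+O(1)x''+O(\epsilon).$$

Here $O(1)$ is a bounded coefficient, and $O(\epsilon)$ is a centered variable with standard deviation $O(\epsilon)$. The variables $u_i'$ and $u_i''-\varrho_iu_i'$ are independent, with variances $1$ and $1-\varrho^2$.

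The data of one block are equivalent to

$$(\epsilon y_0',\,y_0''),\qquad(z_i'-y_0',\,z_i''/\epsilon)_{i=1,2},\qquad(y_i'-y_0',\,y_i'')_{i\ge3}.$$

This vector has the form $V+O(1)x''+O(\epsilon)$, where $V$ consists of

$$(\epsilon x',\,v_0''),\qquad(u_i'-v_0',\,u_i''-\varrho_iu_i')_{i=1,2},\qquad(v_i'-v_0',\,v_i'')_{i\ge3}.$$

The vector $V$ is independent of $x''$. Its covariance is positive definite and depends on neither $\epsilon$ nor the sign of $\varrho$. Since $\mathrm{Var}(x'')=\epsilon$, the data are centered Gaussian with covariance $\mathrm{Cov}(V)+O(\epsilon)$ under both arrangements.

The Kullback–Leibler divergence between the arrangements is therefore $O(\epsilon^2)$ per block. Choose $\epsilon=c_1/\sqrt{n_0}$, with $c_1=c_1(N,\kappa)$ small. By Pinsker's inequality, the two full data laws are within total variation $1/8$. If $q$ is the posterior probability of the first arrangement, then $\mathbb E|2q-1|\le1/8$. The event $\mathcal F=\{q(1-q)\ge3/16\}$ thus has probability at least $3/4$.

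*The arrangements give different estimates.* In each block, $P=(Q^{-1}+(N+1)I)^{-1}$ and $\hat x^c=P\sum_i(Q^{-1}+J_i)z_i$. The two candidate estimates differ by $P(J_1-J_2)(z_1-z_2)$. The squared $P^{-1}$-norm of this difference is at least $4\varrho^2P_{22}(z_1'-z_2')^2$.

For small $c_1$ we have $P_{22}\ge\epsilon/2$ and $\mathrm{Var}(z_1'-z_2')\ge1$. Let $U$ be the sum of the squared norms over all blocks. Then $\mathbb EU\ge2\varrho^2\epsilon n_0$. Also $\mathbb EU^2\le3(\mathbb EU)^2$, since $U$ is a nonnegative quadratic form in a centered Gaussian vector.

By (4), the smallest possible excess error is $\mathbb E[q(1-q)U]$. The Cauchy–Schwarz inequality gives

$$\mathbb E[q(1-q)U]\ge\frac3{16}\big(\mathbb EU-\mathbb E[U\mathbf 1_{\mathcal F^c}]\big)\ge\frac3{16}\Big(1-\frac{\sqrt3}2\Big)\mathbb EU\ge c'\sqrt n .\qquad\blacksquare$$

## 5 Fusion Estimation with Prior Information

Theorem 4.1 is informative when $d$ is large. We now approximate the optimal filter itself, in every dimension. In this section the $\pi_t$ are i.i.d. with a known distribution and are independent of the state and the noises.

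### 5.1 A Bayesian Approach

A *hypothesis* $h=(\pi_1,\dots,\pi_t)$ is feasible if (3) can be solved for all measurements under the labeling $h$. It then determines a centralized estimate $\hat x^h$ and a density $\phi_h(x)=\mathcal N_x(\hat x^h,P_t^c)$.

Let $\ell_t(h)$ be $\Pr(\pi_t)$ times the centralized predictive density of the implied measurements at time $t$. Set $\ell_t(h)=0$ if $h$ is infeasible. Let $\gamma_t(h)$ be the product of these weights along $h$, and write $\gamma_t(\varphi)=\sum_h\gamma_t(h)\varphi(h)$.

Given $D_{1:t-1}$ and $h$, the frame $D_t$ is an injective affine image of the current measurements. Neither the dimension of the image nor the Jacobian depends on $h$. A suitably scaled Hausdorff measure on the union of these finitely many images is therefore a common reference measure for $D_t$. Let $\nu_t$ be the resulting iterated measure on $D_{1:t}$. With respect to $\nu_t$, the joint density of $(D_{1:t},h)$ is $\gamma_t(h)$. The exact posterior of $x_t$ is

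$$f_t=\sum_h\gamma_t(h)\phi_h\big/\gamma_t(1).$$

We approximate it by a mixture Kalman filter [10], [11].

**Algorithm 2 (Bayesian fusion with $M$ hypotheses).** Start with $M$ empty hypotheses. At each time $t$:

1. Extend every stored hypothesis by all $N!$ arrangements.
2. Draw $M$ extensions independently, with probabilities proportional to $\ell_t$.
3. Store their last arrangements and centralized estimates, and output the average $\hat f_t$ of their densities.

If all weights vanish, output the private posterior from then on. One step costs $MN!$ times a polynomial in $n$ and $N$.

### 5.2 Convergence Analysis

**Theorem 5.1.** For every $N$, $\kappa$ and $\tau>0$ there is a constant $c(N,\kappa,\tau)$ with the following property. For every system (1)–(3) satisfying Assumption 2.1, with arrangements as above, every $k$ and every $0<\varepsilon<1$,

$$M\ge c(N,\kappa,\tau)\,(k/\varepsilon)^{2+\tau}\quad\Longrightarrow\quad\mathbb E\,\mathrm{TV}(\hat f_k,f_k)\le\varepsilon .$$

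The expectation is over the data and the sampling.

The proof uses the standard unbiasedness of unnormalized particle weights [17] and a soft-covering estimate of the kind used in [18]. Independence of the plant and its dimension comes from Section 3.

**Proof.** *Accumulation of errors.* Let $\hat\gamma_0=\gamma_0$ be the unit mass on the empty hypothesis. Extend $\hat\gamma_{t-1}$ and multiply by $\ell_t$ to obtain $\tilde\gamma_t$. Let $\hat\gamma_t$ be $\tilde\gamma_t(1)$ times the empirical law of the $M$ draws. For fixed data, induction shows that both $\tilde\gamma_t$ and $\hat\gamma_t$ have mean $\gamma_t$.

Put $\varphi_{\pi,x}(h)=\mathbf 1\{\pi_t=\pi\}\phi_h(x)$. For a data-dependent signed measure $\sigma$ on feasible hypotheses, define

$$\|\sigma\|_t=\int\sum_\pi\int|\sigma(\varphi_{\pi,x})|\,\mathrm dx\,\mathrm d\nu_t .$$

Given $(D_{1:t},h,x_t)$, the law of $(D_{t+1},\pi_{t+1},x_{t+1})$ depends on $h$ only through $\pi_t$. Extension and weighting thus apply a Markov kernel to the signed density $(\pi,x)\mapsto\sigma(\varphi_{\pi,x})$, which cannot increase its $L^1$ norm.

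For nonnegative functions $F$ and $\hat F$, the total variation between their normalizations is at most $\|\hat F-F\|_1/\|F\|_1$. If $\hat F=0$, this bound equals one and holds for any output. Telescoping gives

$$\mathbb E\,\mathrm{TV}(\hat f_k,f_k)\le\mathbb E\|\hat\gamma_k-\gamma_k\|_k\le\sum_{t=1}^k\mathbb E\|\hat\gamma_t-\tilde\gamma_t\|_t . \tag{13}$$

*A short list.* Fix $t$, $r\ge1$ and $m\ge1/\beta$. Apply Section 3 with terminal time $t$. The variables $\xi$ serve only in the analysis, and we condition on them for now. Call a feasible hypothesis *good* if its labeling satisfies $\mathcal E_u$ for all $s<u\le t$ outside $\mathcal T_r$.

Form a list as follows. Guess $\pi_t$ and proceed backward to frame $s$. At a link $u\in\mathcal T_r$, guess $\pi_{u-1}$, and at every other link apply the linking rule. Finally guess $\pi_{s-1}$ if $s>1$. There are at most $(N!)^{r+1}$ sequences of guesses. Each consistent sequence determines a pair $(\pi_t,\hat x')$, with $\hat x'$ as in Lemma 3.1. The pair of every good hypothesis appears in the list.

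Summing over the list, define the subprobability density

$$q(\pi,x)=(N!)^{-r-1}\sum\mathbf 1\{\pi_t=\pi\}\,\mathcal N_x(\hat x',2P'-P).$$

For the true hypothesis, $\hat x_t^c-\hat x'\sim\mathcal N(0,P'-P)$. In one dimension, with $b\sim\mathcal N(0,\sigma^2)$, Gaussian integration gives

$$\mathbb E\int\frac{\mathcal N_x(b,1)^2}{\mathcal N_x(0,1+2\sigma^2)}\,\mathrm dx=\sqrt{1+2\sigma^2}\le e^{\sigma^2}.$$

Diagonalize $P^{-1/2}(P'-P)P^{-1/2}$ and apply Lemma 3.1. For the true hypothesis $h$,

$$\mathbb E\Big[\mathbf 1_{\rm good}\int\frac{\phi_h(x)^2}{q(\pi_t,x)}\,\mathrm dx\Big]\le(N!)^{r+1}e^{\lambda m}. \tag{14}$$

*One sampling step.* Fix the data and $\varphi=\varphi_{\pi,x}$. Given $\tilde\gamma_t$, the variance of $\hat\gamma_t(\varphi\mathbf 1_{\rm good})$ is at most $\tilde\gamma_t(1)\tilde\gamma_t(\varphi^2\mathbf 1_{\rm good})/M$. The Cauchy–Schwarz inequality and unbiasedness give

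$$\mathbb E|(\hat\gamma_t-\tilde\gamma_t)(\varphi)|\le\sqrt{\gamma_t(1)\gamma_t(\varphi^2\mathbf 1_{\rm good})/M}+2\gamma_t(\varphi\mathbf 1_{\rm bad}).$$

Integrate over $x$, $\pi$ and the data. For the first term, apply Cauchy–Schwarz with the subprobability density $\gamma_t(1)q$ and use (14). For the second, average over $\xi$ and use (5). Substitution into (13) yields

$$\mathbb E\,\mathrm{TV}(\hat f_k,f_k)\le k\left(\sqrt{\frac{(N!)^{r+1}e^{\lambda m}}M}+2N^2(r+1)^{1-\beta m}\right).$$

Choose $r$ with $\lambda/(\beta\log(r+1))\le\tau$, and choose $m$ by

$$\beta m=1+\frac{\log(4N^2k/\varepsilon)}{\log(r+1)}.$$

The second term then contributes $\varepsilon/2$. The first contributes at most $\varepsilon/2$ once

$$M\ge4(N!)^{r+1}e^{\lambda/\beta}(4N^2)^\tau(k/\varepsilon)^{2+\tau}.\qquad\blacksquare$$

## 6 Analysis and Comparison

Our benchmark is stronger than the "Oracle" of [1], which applies the weights of [2] to correctly labeled current packets. For example, let $A=0$, and let $C$, the state covariance and all $R_i$ equal $I$. The oracle, Bayesian and greedy rules of [1] then all average the $N+1$ local estimates. Their error is $(N+2)^2/(4N+4)$ times the centralized error in every dimension. The ratio for Algorithm 1 tends to one as $n\to\infty$.

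High dimension alone does not explain our results, as two examples show. In both, $N=2$ and the arrangements are independent and uniform. The measurements are scalar, with $R_0=R_1=1$ and $R_2=2$. Let $b_t,u_t$, $t\in\mathbb Z$, be independent standard Gaussian variables.

- **(a) Raw packets.** The state is $(b_t,\dots,b_{t-n+1})$, and $y_{t,i}=b_t+v_{t,i}$. Assumption 2.1 holds, but the sensors transmit $y_{t,i}$ in place of $z_{t,i}$.
- **(b) Incomparable sensors.** The state is $(u_t,b_t,\dots,b_{t-n+2})$. Sensors $1$ and $2$ measure $u_t$ and transmit their Kalman estimates. The center measures $b_t+u_t$.

**Proposition 6.1.** There is $c>0$ such that, in both examples and for $k\ge n\ge3$, every estimator has normalized error at least $n+c(n-2)$. Moreover, every mixture $\hat f$ of $M$ hypothesis densities satisfies

$$\mathbb E\,\mathrm{TV}(\hat f,f_k)\ge1-\sqrt M\,e^{-c(n-2)} .$$

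**Proof.** In (b), the only nonzero coordinates of the two packets are $z_1=y_{t,1}/2$ and $z_2=y_{t,2}/3$. In both examples, therefore, the frames are independent and $b_t$ influences only frame $t$. The posterior and all hypothesis densities factor over $b_{k-1},\dots,b_{k-n+2}$ and the remaining coordinates.

The centralized estimate of $b_t$ depends with nonzero coefficient on $y_{t,1}+y_{t,2}/2$, which in (b) equals $2z_1+\frac32z_2$. Exchanging the packets changes this value almost surely. Each of the $n-2$ posterior factors is thus a mixture of two distinct Gaussians with positive weights. Each adds the same positive constant to the normalized error.

Let $\mathrm{BC}(f,g)=\int\sqrt{fg}$. For each factor, let $\chi_t$ be the larger of the two values of $\mathrm{BC}$ between that factor and one of its components. The $\chi_t$ are i.i.d. and almost surely less than one. If $\hat f=\sum_jc_j\phi_{h_j}$, then

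$$1-\mathrm{TV}(\hat f,f_k)\le\mathrm{BC}(\hat f,f_k)\le\sum_j\sqrt{c_j}\,\mathrm{BC}(\phi_{h_j},f_k)\le\sqrt M\prod_t\chi_t .$$

Taking expectations completes the proof. $\blacksquare$

With identities, measurements and local estimates carry the same information. Example (a) shows that this equivalence breaks down without them. On the same plant, switching to local estimates reduces the excess error from order $n$ to at most order $\sqrt n$. At time $k=n$, it also reduces the required number of hypotheses from exponential to polynomial in $n$.

## 7 Conclusion

For a fixed number of comparable sensors, one of which is located at the fusion center, disrupted identities cause a worst-case relative loss of order $n^{-1/2}$ in normalized error. A polynomial-time rule attains this order for arbitrary arrangements. For independent arrangements with a known distribution, the exact posterior can be approximated with a number of hypotheses that does not depend on the plant or its dimension.

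The sharpness claim concerns $n$ only. Our constants in $N$ and $\kappa$ are large, and the guaranteed cost of both algorithms grows polynomially with time. The optimal dependence on $N$ and $\kappa$, and the effect of quantizing the packets, remain open.
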